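# Convex and Nearly Consistent: The Parameter Cost of Relaxing Rotated Rastrigin Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stochastic relaxation replaces an objective $f$ by $\theta\mapsto\mathbb E_\theta(f)$. Müller and Glasmachers showed that Gaussian relaxations of the Rastrigin function are convex for large variance and approach the optimal value for small variance. We determine how many parameters are needed to have both properties at once. Consider all rotations of the standard Rastrigin function on $\mathbb R^n$, shifted by at most $R\sqrt n$, where $R$ is a sufficiently large constant. A convex Gaussian relaxation with $n$ parameters misses the optimal value by less than $10.22\,n$. We prove that every family of probability measures that gives convex relaxations on this class and misses by at most $9.7\,n$ has $e^{\Omega(\sqrt n)}$ parameters. Conversely, $e^{O(\sqrt n)}$ parameters suffice for smooth convex relaxations that miss by at most $e^{-\sqrt n}$. The construction is probabilistic, and we do not claim that it is computationally efficient.

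**Keywords:** Global optimization · Stochastic relaxation · Convexity · Lower bounds

## 1 Introduction

Many black-box methods search over a family $(\Pr_\theta)_{\theta\in\Theta}$ of probability measures and minimize the expected objective $\mathbb E_\theta(f)$. Müller and Glasmachers [MG21] single out three properties that make such a relaxation useful: consistency of the optimal value, Lipschitz gradients, and convexity. Their consistency theorem asks the measures to concentrate, while their filtering theorem obtains convexity by spreading them out. We ask whether a better family can remove this conflict.

For rotated Rastrigin functions with bounded shifts, it can, up to an exponentially small error. The price is $e^{\Theta(\sqrt n)}$ parameters. If the range of shifts is a large enough multiple of $\sqrt n$, the same price is already due for reducing the error of the Gaussian relaxation by five percent.

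**Families.** As in black-box optimization, the family is chosen before the objective is known. Apart from convexity of the relaxed objectives, our lower bound assumes nothing about it, not even continuity in $\theta$. It therefore covers Gaussians with adaptive covariance, mixtures and neural samplers, under every restriction and reparameterization.

**Motivation and Related Work.** A tradeoff between convexity and accuracy is visible in [MG21, Example 2.1]. Yi et al. [Yi+26] quantify such a tradeoff for Gaussian smoothing of Gibbs densities. These results concern particular smoothing schemes.

If all objectives are linear in finitely many features, moment or mean parameters make the relaxation linear [Las01, WJ08]. The closest earlier work on our question is by Caramanis et al. [Car+23]. They assume an exact feature representation of polynomial dimension, and use exponential families with entropy regularization to obtain near-optimal samplers with quasar-convex landscapes. Our construction also uses these two tools. However, rotated Rastrigin functions span an infinite-dimensional space, so we must obtain exact convexity from approximate features. We know of no earlier superpolynomial lower bound for arbitrary convex relaxations of these functions.

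Our lower bound goes from convexity to low rank and then to low degree. A step of the first kind appears for classification problems in [CMW24]. Steps of the second kind are familiar from communication complexity [Raz03, She11] and linear extended formulations [Cha+16]. Our use of a product test distribution under a norm constraint is inspired by [BKT20].

**Outline.** Section 2 compares three relaxations and states the problem. Section 3 proves the lower bound. Section 4 turns approximate sampling formulas into exactly convex relaxations. Section 5 supplies such a formula and derives the matching upper bound.

## 2 Relaxing a Class of Problems

A *frame* is an ordered orthonormal basis of $\mathbb R^n$. We identify it with the orthogonal matrix $U=(u_1,\dots,u_n)$.

**Example 2.1.** Fix $a>1/4$ and $R\ge1$. Let $\mathcal R_n$ consist of the functions
$$f_{U,c}(x)=\|x-c\|^2-a\sum_{j=1}^n\cos\big(2\pi\langle u_j,x-c\rangle\big),\qquad U\in O(n),\quad\|c\|\le R\sqrt n .$$
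Each has minimum $-an$, attained at $c$. The standard benchmark has $a=10$.

1. For $\Pr_\theta=\mathcal N(\theta,\sigma^2I)$, the calculation in [MG21, Example 2.1] gives
$$\mathbb E_\theta(f_{U,c})=n\sigma^2+\|\theta-c\|^2-ae^{-2\pi^2\sigma^2}\sum_j\cos\big(2\pi\langle u_j,\theta-c\rangle\big).$$
This is convex exactly when $2\pi^2ae^{-2\pi^2\sigma^2}\le1$. For the best such $\sigma$, its minimum exceeds $-an$ by
$$\Big(a+\frac{\log(2\pi^2a)-1}{2\pi^2}\Big)n,$$
which is about $10.217\,n$ for $a=10$.

2. If $U=I$ is known, all objectives are affine in
$$\Gamma(x)=\big(\|x\|^2,(x_j,\cos2\pi x_j,\sin2\pi x_j)_{j\le n}\big).$$
For $\theta\in\operatorname{conv}\Gamma(\mathbb R^n)$, choose a finitely supported measure with $\mathbb E_\theta(\Gamma)=\theta$. This relaxation is affine and exact, and has $3n+1$ parameters.

3. The simplex of all measures on a fixed finite set gives affine relaxations for every $U$. To have error at most $\delta$, the set must come within $\sqrt\delta$ of every $c$. It then has at least $(R^2n/\delta)^{n/2}$ points.

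**Definition 2.1 (Convex Relaxation, Gap).** Let $\mathcal F$ be a class of functions on $\mathbb R^n$. A **convex relaxation of $\mathcal F$ with $d$ parameters** is a family of Borel probability measures $(\Pr_\theta)_{\theta\in\Theta}$ on $\mathbb R^n$ such that

- $\Theta\subseteq\mathbb R^d$ is nonempty and convex, and
- every $f\in\mathcal F$ is integrable under every $\Pr_\theta$, and $\theta\mapsto\mathbb E_\theta(f)$ is convex.

Its **gap** is $\sup_{f\in\mathcal F}\big(\inf_\theta\mathbb E_\theta(f)-\inf f\big)$. We write $d(\mathcal F,\delta)$ for the least $d$ that permits a gap of at most $\delta$.

**Remark 2.1.** On $\mathcal R_n$, gap zero is the consistency of [MG21, Definition 3.1]. Like that notion, the gap measures the objective values of samples. It does not measure the difficulty of locating $c$, which is the mean of the optimal Gaussian above.

## 3 Obstructing Consistency

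We show that a convex relaxation with few parameters yields a characteristic function that is close to a polynomial of low degree. A small gap forces this function to oscillate too fast for that.

In this section, $K$ denotes constants that depend only on $a$. All other fixed parameters may affect how large $n$ must be and the terms written $o(\cdot)$ or $O(\cdot)$. The choice of relaxation does not affect them.

**Lemma 3.1 (Linearization).** *Take a convex relaxation of $\mathcal R_n$, a polytope $\Theta'\subseteq\Theta$, and $z$ with $\|z\|\le(R-1)\sqrt n$. For unit vectors $u$, put*
$$q(\theta)=\mathbb E_\theta\|x-z\|^2,\qquad\varphi_u(\theta)=\mathbb E_\theta\, e^{2\pi i\langle u,x-z\rangle}.$$
*There are affine functions $\ell_u:\Theta'\to\mathbb C$, Borel in $u$, such that for all frames and all $\theta\in\Theta'$,*
$$a\sum_j|\varphi_{u_j}(\theta)-\ell_{u_j}(\theta)|\le q(\theta)+1.\tag{1}$$

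*Proof.* Fix $U$ and $\psi\in[0,1)^n$. Let $g_j$ equal $\psi_j$ with probability $1-\psi_j$, and $\psi_j-1$ otherwise. Then $\mathbb Eg=0$ and $\|g\|\le\sqrt n$. Up to a constant, the average of $f_{U,z+Ug}\in\mathcal R_n$ is
$$\|x-z\|^2-a\sum_j\cos\big(2\pi(\langle u_j,x-z\rangle-\psi_j)\big).$$
Hence $q+a\operatorname{Re}\sum_j\alpha_j\varphi_{u_j}$ is convex whenever all $|\alpha_j|=1$. By averaging, this also holds when all $|\alpha_j|\le1$. In particular, $q$ is convex.

If $\Theta'$ is a point, take $\ell_u=\varphi_u$. Otherwise, work in its affine hull, and let $\mathcal D$ be the dense set of interior points where $q$ is differentiable. If the sum of two convex functions is differentiable at an interior point, then so is each summand. Thus every $\varphi_u$ is differentiable on $\mathcal D$.

Write $T_\vartheta$ for the first-order Taylor polynomial at $\vartheta\in\mathcal D$. Convex functions lie above their tangents, so optimizing over $\alpha$ gives
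$$a\sum_j|\varphi_{u_j}-T_\vartheta\varphi_{u_j}|\le q-T_\vartheta q\quad\text{on }\Theta'.\tag{2}$$

The convex function $\sup_{\vartheta\in\mathcal D}T_\vartheta q$ is at most $q$, and it equals $q\ge0$ on $\mathcal D$. It is nonnegative in the interior by continuity, and on the boundary by convexity along segments. By compactness, finitely many points $\vartheta_i$ satisfy $\max_iT_{\vartheta_i}q>-1$ on $\Theta'$. The minimax theorem gives convex weights $\lambda_i$ with $\sum_i\lambda_iT_{\vartheta_i}q\ge-1$ on $\Theta'$.

Set $\ell_u=\sum_i\lambda_iT_{\vartheta_i}\varphi_u$ and average (2). The dependence on $u$ is Borel because derivatives are limits of difference quotients, which are continuous in $u$. ∎

Averaging over rotations now turns the number of parameters into a degree.

**Lemma 3.2 (Symmetrization).** *Let $0<\gamma<a$ and $0<\eta\le10^{-3}$, and let $n$ be large. Suppose $\mathcal R_n$ has a convex relaxation with $d$ parameters and gap at most $\gamma n$. Then there are $b\in\mathbb R^n$, a random vector $Y$, and a complex-valued harmonic polynomial $p$ of degree at most $D=\lfloor\eta^{-2}\log((d+1)n^3)\rfloor$ such that*

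1. $(\tfrac14+5\eta)n\le\|b\|^2\le(\tfrac14+7\eta)n$;
2. $\mathbb E\|Y\|^2-a\sum_j\mathbb E\cos2\pi Y_j\le(\gamma-a)n+1$;
3. $\mathbb E|\langle b,Y\rangle|\le0.6\sqrt\gamma\,n/R$;
4. *with $\chi(v)=\mathbb E\,e^{2\pi i\langle v,b+Y\rangle}$, every frame $(v_j)$ satisfies*
$$a\sum_j|\chi(v_j)-p(v_j)|\le\mathbb E\|b+Y\|^2+K\eta n.$$

*Proof.* **(Choosing a center.)** The sets $\{(U,c):\mathbb E_\theta(f_{U,c})<(\gamma-a)n+1\}$, indexed by $\theta$, form an open cover of the compact set of instances. A finite subcover gives a Borel selection $\theta(U,c)$ that satisfies this inequality and takes finitely many values. Let $\Theta'$ be their convex hull. Since $f_{U,c}(x)\ge\|x-c\|^2-an$,
$$\mathbb E_{\theta(U,c)}\|x-c\|^2\le\gamma n+1\le an.\tag{3}$$

Put $s^2=\frac14+6\eta$ and $S=0.99(R-1)$. Draw independently $z\sim\mathcal N(0,S^2I)$, $b\sim\mathcal N(0,s^2I)$, and a Haar-distributed $U$. Set $c=z+Ub$. Given these, draw $X$ from $\Pr_{\theta(U,c)}$ if $\|c\|\le R\sqrt n$, and put $X=c$ otherwise.

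The variables $U$, $Ub$ and $z$ are independent. Gaussian regression gives
$$Ub=\frac{s^2}{S^2+s^2}\,c+y_0,$$
where $y_0$ is centered, has covariance at most $I$, and is independent of $(U,c,X)$. By Cauchy–Schwarz and (3),
$$\mathbb E|\langle Ub,X-c\rangle|\le\Big(\frac{s^2\sqrt n}{\sqrt{S^2+s^2}}+1\Big)\sqrt{\gamma n+1}.$$
We have $0.99R\le S+2s\le\sqrt{5(S^2+s^2)}$, so $s^2/\sqrt{S^2+s^2}\le0.58/R$.

With probability $1-o(1)$, property 1 holds and $\|z\|\le(R-1)\sqrt n$. We can therefore fix such a pair $(z,b)$ for which the conditional expectation of $|\langle Ub,X-c\rangle|$ is at most $0.6\sqrt\gamma\,n/R$. With $(z,b)$ fixed, $U$ is still Haar-distributed, and $Y=U^{\mathsf T}(X-c)$ satisfies properties 2 and 3.

**(Using the dimension.)** Write $\theta_U=\theta(U,z+Ub)$ and apply Lemma 3.1. Since $b+Y=U^{\mathsf T}(X-z)$, we have $\chi(v)=\mathbb E_U\varphi_{Uv}(\theta_U)$. Define $\Lambda(v)=\mathbb E_U\ell_{Uv}(\theta_U)$. Averaging (1) gives, for every frame,
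$$a\sum_j|\chi(v_j)-\Lambda(v_j)|\le\mathbb E\|b+Y\|^2+1.\tag{4}$$

Among the values of $\theta_U$, choose at most $d+1$ points $\theta_i$ that span a simplex of maximal volume in the affine hull of these values (a barycentric spanner [AK08]). By Cramer's rule, the barycentric coordinates $\beta_i(U)$ of $\theta_U$ lie in $[-1,1]$. Thus
$$\Lambda(v)=\sum_i\mathbb E_U\big[\beta_i(U)h_i(Uv)\big],\qquad h_i(u)=\ell_u(\theta_i).$$
By (3), $q(\theta_U)\le2(a+1)n$ for all $U$. Hence (1) gives $|h_i|\le Kn$.

Expand $h_i=\sum_kh_{i,k}$ into spherical harmonics, and put
$$\Lambda_k(v)=\sum_i\mathbb E_U\big[\beta_i(U)h_{i,k}(Uv)\big].$$
This is a spherical harmonic of degree $k$. For each unit vector $v$, the point $Uv$ is uniform on the sphere. Cauchy–Schwarz therefore shows that $|\Lambda_k|\le(d+1)Kn$ and that $\sum_k\Lambda_k$ converges uniformly to $\Lambda$.

**(Removing high degrees.)** Brownian motion on $SO(n)$ moves each unit vector as a spherical Brownian motion. Stopping it at a suitable fixed time gives a random rotation $W$ such that every spherical harmonic $h$ of degree $k$ satisfies
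$$\mathbb E\,h(Wv)=\mu_kh(v),\qquad\mu_k=e^{-\eta^2k(k+n-2)/(n-1)}\le e^{-\eta^2k}.$$
The case $k=1$ gives $\mathbb E\|W^{\mathsf T}x-x\|^2\le2\eta^2\|x\|^2$. Consequently,
$$\sum_j|\mathbb E_W\chi(Wv_j)-\chi(v_j)|\le2\pi\sqrt n\,\big(2\eta^2\,\mathbb E\|b+Y\|^2\big)^{1/2}\le K\eta n.$$

Let $p$ be the harmonic extension of $\sum_{k\le D}\mu_k\Lambda_k$. For unit vectors $v$ and large $n$,
$$|\mathbb E_W\Lambda(Wv)-p(v)|\le(d+1)Kn\sum_{k>D}e^{-\eta^2k}\le1/n.$$
Apply (4) to the frame $(Wv_j)$ and average over $W$. The last two estimates give property 4. ∎

To separate $\chi$ from $p$, we need a density of small variance that annihilates slowly varying functions at frequency $2\pi$. The constant $1/4$ comes from Bohman's extremal band-limited density [Boh60].

**Lemma 3.3 (Test Density).** *For every $\eta>0$ there are $\kappa,C>0$ with the following property. For all large $L$, there is an even probability density $\omega$ with $\int t^2\omega\le\frac14+\eta$ and $\int t^4\omega\le C$ such that*
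$$\Big|\int_{-L}^LH(t)e^{-2\pi it}\omega(t)\,dt\Big|\le e^{-\kappa L}\sup|H|$$
*for every bounded holomorphic function $H$ on $\{|\zeta|<2L\}$.*

*Proof.* Approximating $\cos(\xi/2)$, choose a real $\phi\in C_c^\infty(-\pi,\pi)$ with $\int\phi'^2<(\frac14+\eta)\int\phi^2$. Its support lies in $[-\pi+\rho,\pi-\rho]$ for some $\rho>0$.

Let $w$ be the probability density proportional to $|\int\phi(\xi)e^{i\xi t}d\xi|^2$. It is even and Schwartz, and its spectrum lies in $[-2\pi+2\rho,2\pi-2\rho]$. By Plancherel's theorem, its variance is $\int\phi'^2/\int\phi^2$.

Let $m$ be the largest even integer with $m\le\rho L/2$, and set
$$\omega(t)=Z^{-1}w(t)\Big(\frac{\sin(\rho t/m)}{\rho t/m}\Big)^m,$$
where $Z$ normalizes the integral. The last factor lies in $[0,1]$ and tends pointwise to $1$. So $Z\to1$, and the moment bounds hold for large $L$. The spectrum of $\omega$ lies in $[-2\pi+\rho,2\pi-\rho]$. Hence $\int_{\mathbb R}P(t)e^{-2\pi it}\omega(t)\,dt=0$ for every polynomial $P$.

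Assume $|H|\le1$, and let $P$ be its Taylor polynomial of degree $m$ at zero. Cauchy's estimates give $|H-P|\le2^{-m}$ on $[-L,L]$. For $|t|\ge L$, they give
$$|P(t)|\,\omega(t)\le2\Big(\frac{|t|}L\Big)^m\cdot2w(t)\Big(\frac m{\rho|t|}\Big)^m\le4\cdot2^{-m}w(t).$$
The integral in the statement therefore has modulus at most $5\cdot2^{-m}$, and $\kappa=\rho/4$ works. ∎

**Theorem 3.1 (Lower Bound).** *Let $a>1/4$, $R\ge1$ and $\gamma>0$ satisfy*
$$\gamma+\frac{20a\sqrt\gamma}{R}<a-\frac14.\tag{5}$$
*There is $\kappa_1>0$ such that $d(\mathcal R_n,\gamma n)\ge e^{\kappa_1\sqrt n}$ for all large $n$.*

*Proof.* Fix $\eta\le10^{-3}$, small in terms of $a$ and the slack in (5). Take $\kappa$ and $\omega$ from Lemma 3.3 with $L=\sqrt{\eta n}/2$. Choose $\kappa_1>0$ such that
$$4\kappa_1\eta^{-2}\log(5+72/\eta)\le\kappa\sqrt\eta/4.\tag{6}$$
Suppose there is a convex relaxation with gap at most $\gamma n$ and $d\le e^{\kappa_1\sqrt n}$. Lemma 3.2 provides $b,Y,\chi,p$, with $D\le2\kappa_1\eta^{-2}\sqrt n$ for large $n$.

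Write $r=\|b\|$. Since $r^2+\mathbb E\|Y\|^2\le(1+a)n$, we may permute coordinates so that $b_n^2+\mathbb EY_n^2\le1+a$. Property 4 also implies
$$\sum_j|p(v_j)|\le Kn\quad\text{for every frame.}\tag{7}$$

**(A family of frames.)** For $t\in\mathbb C^{n-1}$ with $\|t\|^2\le(\frac14+3\eta)n$, define
$$b(t)=\Big(t_1,\dots,t_{n-1},\sqrt{r^2-\textstyle\sum_it_i^2}\Big),\qquad v_j(t)=e_j-\frac{b_j-b(t)_j}{r^2-\langle b,b(t)\rangle}\,\big(b-b(t)\big).$$
Here the pairing is bilinear. The radicand has real part at least $2\eta n$, and we use the principal root. Since
$$|\langle b,b(t)\rangle|\le r\sqrt{r^2-2\eta n}+\sqrt2\,r|b_n|\le r^2-\eta n+K\sqrt n,$$
the denominator has modulus at least $\eta n/2$. Also $\|b-b(t)\|\le3r$, so $\|v_j(t)\|\le1+18/\eta$.

For real $t$, we have $v_j(t)=Ve_j$, where $V$ is the reflection that exchanges $b$ and $b(t)$. These vectors form a frame, and $\langle v_j(t),b\rangle=t_j$ for $j<n$.

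Draw $t_1,\dots,t_{n-1}$ independently from $\omega$, and independently of $Y$. Consider the event
$$G=\Big\{\|t\|^2\le(\tfrac14+2\eta)n,\quad\max_j|t_j|\le L,\quad\Big|\sum_{j<n}b_jt_j\Big|\le n^{3/4}\Big\}.$$
By the moment bounds and the inequalities of Markov and Chebyshev, $\Pr(G)=1-o(1)$.

**(The polynomial averages out.)** By (7) and the maximum principle, $|p|\le Kn$ on the real unit ball. Bernstein's inequality states that a univariate polynomial $Q$ of degree at most $D$ satisfies $|Q(\zeta)|\le(1+2|\zeta|)^D\max_{[-1,1]}|Q|$ for $\zeta\in\mathbb C$. Apply it in both variables to
$$(\alpha,\beta)\mapsto p\Big(\frac{\alpha\operatorname{Re}v+\beta\operatorname{Im}v}{2\|v\|}\Big).$$
This gives $|p(v)|\le Kn(1+4\|v\|)^{2D}$ on $\mathbb C^n$. By (6), $|p(v_j(t))|\le Kn\,e^{\kappa L/2}$ wherever $v_j(t)$ is defined.

For $j<n$, let
$$G_j=\Big\{\sum_{i\ne j}t_i^2\le(\tfrac14+2\eta)n,\quad|t_j|\le L\Big\}\supseteq G.$$
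Fix the coordinates other than $t_j$, subject to the first condition. Then $p(v_j(t))$ is holomorphic in $|t_j|<2L$, so Lemma 3.3 gives
$$\big|\mathbb E\big[1_{G_j}e^{-2\pi it_j}p(v_j(t))\big]\big|\le Kn\,e^{-\kappa L/2}.$$
On $\bigcup_jG_j$, the vectors $v_j(t)$ form a frame, so (7) controls the effect of replacing all $G_j$ by $G$. We obtain
$$\Big|\mathbb E\Big[1_G\sum_{j<n}e^{-2\pi it_j}p(v_j(t))\Big]\Big|\le Kn^2e^{-\kappa L/2}+Kn\Pr(G^c)=o(n).\tag{8}$$

**(The characteristic function does not.)** On $G$, we have
$$e^{-2\pi it_j}\chi(v_j(t))=\mathbb E_Y\,e^{2\pi i(VY)_j}\qquad(j<n).$$
Moreover, $\|b-b(t)\|^2=2r^2-o(n)\ge n/4$ on $G$. Hence
$$\begin{aligned}
\sum_j|\cos2\pi(VY)_j-\cos2\pi Y_j|
&\le2\pi\sqrt n\,\|VY-Y\|&&\text{(Cauchy–Schwarz)}\\
&=4\pi\sqrt n\,\frac{|\langle b-b(t),Y\rangle|}{\|b-b(t)\|}&&\text{(reflection)}\\
&\le8\pi\Big(|\langle b,Y\rangle|+\Big|\sum_{j<n}t_jY_j\Big|+r|Y_n|\Big).
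\end{aligned}$$
The last two terms have expectation $O(\sqrt n)$, because the $t_j$ are independent and centered and $\mathbb EY_n^2\le1+a$. Therefore
$$\operatorname{Re}\mathbb E\Big[1_G\sum_{j<n}e^{-2\pi it_j}\chi(v_j(t))\Big]\ge\sum_{j\le n}\mathbb E\cos2\pi Y_j-8\pi\,\mathbb E|\langle b,Y\rangle|-o(n).\tag{9}$$

**(Comparison.)** Apply property 4 to the frames $(v_j(t))$ and average over $G$. This yields
$$\begin{aligned}
(a-\gamma)n-1
&\le a\sum_j\mathbb E\cos2\pi Y_j-\mathbb E\|Y\|^2&&\text{(property 2)}\\
&\le r^2+(8\pi a+2)\,\mathbb E|\langle b,Y\rangle|+K\eta n+o(n)&&\text{(property 4, (8), (9))}\\
&\le\Big(\frac14+\frac{20a\sqrt\gamma}R+K\eta\Big)n+o(n)&&\text{(properties 1, 3, and }a>\tfrac14).
\end{aligned}$$
For small $\eta$ and large $n$, this contradicts (5). ∎

**Remark 3.1.** For every $\gamma<a-\frac14$, condition (5) holds once $R$ is large enough. For every $R\ge1$, it holds once $\gamma$ is small enough; an example is $a=10$, $R=5$, $\gamma=0.05$. The bound passes to every class containing $\mathcal R_n$, including the class of strongly convex functions with cosine disturbances in [MG21, Section 5].

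## 4 Restoring Convexity

A relaxation that is uniformly close to a linear function need not be convex. We therefore control the second derivative of the error by that of a single convex function. A small amount of probability on one poor candidate then adds this function to every relaxed objective.

**Theorem 4.1 (Convexification).** *Let $M\ge1$ and $B\ge24M^3$. Let $X\subset\mathbb R^n$ be finite and nonempty with $\log|X|\le M$, let $z_0,\dots,z_d\in\mathbb R^n$, and let $\Phi:X\to[-B,B]^d$. Suppose that every $f\in\mathcal F$ satisfies*

- *$f(0)=0$, $f(z_0)\ge1$, and $|f|\le M$ on $X\cup\{z_0,\dots,z_d\}$;*
- *$\big|f(x)-\frac1d\sum_{i=1}^d\Phi_i(x)f(z_i)\big|\le B^{-9}$ for all $x\in X$.*

*Then $\mathcal F$ has a convex relaxation on $\Theta=\operatorname{conv}\Phi(X)$ such that each $\theta\mapsto\mathbb E_\theta(f)$ is smooth, has a Lipschitz gradient, and satisfies*
$$\min_\theta\mathbb E_\theta(f)\le\min_Xf+26M^4/B.$$

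*Proof.* **(The family.)** Give $\mathbb R^d$ the inner product $(\lambda,\mu)=\frac1d\sum_i\lambda_i\mu_i$, with norm $|\cdot|$. Then $|\Phi(x)|\le B$. The function
$$A(\lambda)=\log\Big(\frac1{|X|}\sum_{x\in X}e^{(\lambda,\Phi(x))}\Big)+\frac{|\lambda|^2}{2B^6}$$
is smooth and strongly convex. Its Legendre transform $\Psi$ is therefore smooth and convex on $\mathbb R^d$, with $\nabla\Psi=(\nabla A)^{-1}$.

Given $\theta$, put $\lambda=\nabla\Psi(\theta)$ and $h=\lambda/B^6$. Let $\nu$ be the probability measure on $X$ proportional to $e^{(\lambda,\Phi(x))}$, and write $\nu(\cdot)$ for its expectation. Then
$$\theta=\nu(\Phi)+h,\qquad\Psi(\theta)=\operatorname{KL}(\nu\,\|\,\mathrm{uniform})+\tfrac12B^6|h|^2.\tag{10}$$
For $x\in X$, we have $A(\lambda)\ge(\lambda,\Phi(x))-M$ for all $\lambda$, so $\Psi(\Phi(x))\le M$. It follows that on $\Theta$,
$$0\le\Psi\le M,\qquad|h|\le\sqrt{2M}/B^3.\tag{11}$$

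Define the nonnegative weights
$$\mu_0=\frac{10M^2}B\Psi(\theta),\qquad\mu_i=\frac B{4d}\Big(h_i+\frac2B\Big)^2=\frac1d\Big(\frac1B+h_i+\frac B4h_i^2\Big)\quad(1\le i\le d).$$
By (11), their sum is at most $\alpha:=12M^3/B\le\frac12$. So
$$(1-\alpha)\Big(\nu+\sum_{i=0}^d\mu_i\delta_{z_i}\Big)$$
has mass at most one. We obtain $\Pr_\theta$ by placing the remaining mass at the origin.

For $f\in\mathcal F$, let $w=(f(z_i))_{1\le i\le d}$ and $g(x)=f(x)-(w,\Phi(x))$. By (10),
$$\frac{\mathbb E_\theta(f)}{1-\alpha}=(w,\theta)+\frac{(w,\mathbf 1)}B+\nu(g)+\frac B4(w,h^2)+\frac{10M^2}Bf(z_0)\Psi(\theta),\tag{12}$$
where $h^2$ is taken coordinatewise. The right side is smooth on $\mathbb R^d$, so its gradient is Lipschitz on the compact convex set $\Theta$.

**(Convexity.)** Let dots denote derivatives along a line segment in $\Theta$. Put $\bar\Phi=\Phi-\nu(\Phi)$ and $s=(\dot\lambda,\bar\Phi)$, and let $\Sigma$ be the covariance operator of $\Phi$ under $\nu$. Differentiation gives
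$$\dot\nu=s\nu,\qquad\ddot\nu=\big(s^2-\nu(s^2)+(\ddot\lambda,\bar\Phi)\big)\nu,\qquad\ddot\Psi=(\dot\lambda,\dot\theta)=\nu(s^2)+B^6|\dot h|^2.$$
Differentiating the first identity in (10) twice gives
$$0=\nu(s^2\bar\Phi)+(I+B^6\Sigma)\ddot h.$$
Since $\Sigma$ is positive semidefinite and $|\bar\Phi|\le2B$, we get $|\ddot h|\le2B\ddot\Psi$. It follows that $\sum_x|\ddot\nu(x)|\le(2+4B^8)\ddot\Psi$. Hence
$$\begin{aligned}
|\ddot\nu(g)|&\le\frac6B\ddot\Psi&&(|g|\le B^{-9}),\\
\Big|\frac B4\big(w,2\dot h^2+2h\ddot h\big)\Big|&\le\frac{BM}2\big(|\dot h|^2+|h||\ddot h|\big)\le\frac{3M^2}B\ddot\Psi&&\text{(by (11))}.
\end{aligned}$$
These are the second derivatives of the third and fourth terms in (12). The last term has second derivative at least $10M^2\ddot\Psi/B$, so the sum is convex.

**(Gap.)** At $\theta=\Phi(x)$, the right side of (12) is at most $f(x)+14M^4/B$, by (11). Multiplying by $1-\alpha$ adds at most $\alpha M=12M^4/B$ to this bound. ∎

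## 5 Sampling Cosine Disturbances

For fixed $a>0$ and $R\ge0$, let $\mathcal C_n$ consist of all functions
$$f(x)=\|x-c\|^2+\sum_{j=1}^\infty a_j\cos(\langle\xi_j,x\rangle+\psi_j)$$
with $\|c\|\le R\sqrt n$, $\sum_j|a_j|\le an$, and $\|\xi_j\|\le2\pi$. This class contains $\mathcal R_n$. Since $f(c)\le an$ and $f(x)\ge\|x-c\|^2-an$, all minimizers have norm at most $\rho\sqrt n$, where $\rho=R+\sqrt{2a}$.

We recover $f(x)$ from Gaussian relaxations of variance $v$. Roughly, undoing the smoothing costs a factor $e^{O(v)}$, and moving the Gaussian from $x$ to the origin costs $e^{O(n/v)}$. These costs balance at $v=\sqrt n$. We make no attempt to optimize constants.

**Lemma 5.1 (Sampling Formula).** *Put*
$$k=\max\{108e^{46},784\rho^2\},\qquad m=\lceil k\sqrt n\rceil,\qquad B=e^{5m},\qquad d=\lceil B^{23}\rceil.$$
*Let $n$ be large, and let $X$ be a set of at most $e^{n^2}$ points of norm at most $\rho\sqrt n$. There are $z_1,\dots,z_d$ of norm at most $n$ and $\Phi:X\to[-B,B]^d$ such that for all $f\in\mathcal C_n$ and $x\in X$, the function $\tilde f=f-f(0)$ satisfies*
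$$\Big|\tilde f(x)-\frac1d\sum_i\Phi_i(x)\tilde f(z_i)\Big|\le B^{-9}.$$

*Proof.* **(Extrapolation.)** Let $F(v)$ be the mean of $\tilde f$ under $\mathcal N(x,vI)$. It equals an affine function of $v$ plus
$$\sum_ja_j\cos(\langle\xi_j,x\rangle+\psi_j)\,e^{-v\|\xi_j\|^2/2}.$$
Thus $|F^{(m)}|\le an(2\pi^2)^m$ on $[0,\infty)$.

Use the nodes $v_l=\sqrt n(1+l/m)$ for $1\le l\le m$. The Lagrange weights for evaluation at zero are $A_l=\prod_{i\ne l}\frac{m+i}{i-l}$, and
$$\sum_l|A_l|\le\frac{(4m)^{m-1}}{(m-1)!}\le(4e)^m\le e^{3m}.$$
The interpolation remainder formula gives
$$\Big|\tilde f(x)-\sum_lA_lF(v_l)\Big|\le an\frac{(4\pi^2\sqrt n)^m}{m!}\le an\Big(\frac{108}k\Big)^m=o(B^{-9}).\tag{13}$$

**(A common distribution.)** Draw $l$ uniformly from $\{1,\dots,m\}$ and then $Z\sim\mathcal N(0,v_lI)$. Define
$$W_x=mA_l\exp\Big(\frac{\langle x,Z\rangle-\|x\|^2/2}{v_l}\Big)\,1\big\{\langle x,Z\rangle\le mv_l,\ \|Z\|\le n\big\}.$$
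Then $|W_x|\le me^{4m}\le B$. The exponential is the likelihood ratio of $\mathcal N(x,v_lI)$ to $\mathcal N(0,v_lI)$. Without the indicator, $\mathbb E[W_x\tilde f(Z)]$ would therefore equal $\sum_lA_lF(v_l)$.

Let $Y_l\sim\mathcal N(x,v_lI)$. Since $mv_l\ge kn\ge2\|x\|^2$, Gaussian tail bounds give, for large $n$,
$$\Pr(\langle x,Y_l\rangle>mv_l)\le e^{-km/(8\rho^2)}\le e^{-98m},\qquad\Pr(\|Y_l\|>n)\le e^{-n}.$$
Also $\mathbb E\tilde f(Y_l)^2=O(n^3)\le n^4$. By Cauchy–Schwarz, the indicator changes the expectation by at most
$$e^{3m}n^2\big(e^{-49m}+e^{-n/2}\big)=o(B^{-9}).\tag{14}$$

**(Finitely many samples.)** This step is the empirical method of Maurey and Barron [Bar93]. Each $\tilde f$ is a combination of the functions $\|z\|^2$, the coordinates of $z$, $\cos\langle\xi,z\rangle$ and $\sin\langle\xi,z\rangle$, where $\|\xi\|\le2\pi$. The absolute coefficients sum to $O(n)$. Round the frequencies to a $B^{-11}$-net of size $e^{O(n^{3/2})}$. This changes $W_x\tilde f(Z)$ pointwise by $O(n^2B^{-10})$.

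For each remaining basis function $g$, we have $|W_xg(Z)|\le Bn^2$. Take $d$ independent copies of $(l,Z)$. By Hoeffding's inequality, the empirical mean of $W_xg(Z)$ deviates from its expectation by more than $n^2B^{-10}$ with probability at most $2e^{-B/2}$. There are only $e^{O(n^2)}$ pairs $(x,g)$, so some sample avoids all these deviations. For that sample, the empirical mean of every $W_x\tilde f(Z)$ has error $O(n^3B^{-10})=o(B^{-9})$.

Let $z_i$ and $\Phi_i(x)$ be the sampled values of $Z$ and $W_x$. Points of norm greater than $n$ have weight zero, and we replace them by the origin. Together with (13) and (14), this proves the claim. ∎

**Theorem 5.1 (Upper Bound).** *For all $a>0$ and $R\ge0$ there is $\kappa_2$ such that, for large $n$, the class $\mathcal C_n$ has a convex relaxation with at most $e^{\kappa_2\sqrt n}$ parameters and gap at most $e^{-\sqrt n}$. Its parameter set is a polytope, and the relaxed objectives are smooth with Lipschitz gradients.*

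*Proof.* Take $B$ and $d$ from Lemma 5.1. Let $X$ be a $B^{-1}$-net of the ball of radius $\rho\sqrt n$, with $\log|X|=O(n^{3/2})$. Every $f\in\mathcal C_n$ is $O(n)$-Lipschitz on this ball, so $\min_Xf\le\min f+O(n/B)$.

Choose $z_0$ with $\|z_0\|=n$, and put $M=2n^2$. For large $n$, we have $|\tilde f|\le M$ on the ball of radius $n$, and
$$\tilde f(z_0)\ge n^2-2Rn^{3/2}-2an\ge1.$$
By Lemma 5.1, Theorem 4.1 applies to the functions $\tilde f$. Adding constants affects neither convexity nor the gap. The gap is $O(n^8/B)\le e^{-\sqrt n}$, and $d=e^{O(\sqrt n)}$. ∎

Theorems 3.1 and 5.1 together determine the order of the exponent.

**Corollary 5.1.1 (Parameter Cost).** *Let $a>1/4$, $R\ge1$ and $\gamma>0$ satisfy (5). For all large $n$, every class $\mathcal F$ with $\mathcal R_n\subseteq\mathcal F\subseteq\mathcal C_n$, and every $\delta\in[e^{-\sqrt n},\gamma n]$,*
$$e^{\kappa_1\sqrt n}\le d(\mathcal F,\delta)\le e^{\kappa_2\sqrt n}.$$

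Adding Example 2.1 gives the statement for the standard benchmark.

**Corollary 5.1.2.** *For $a=10$ and every sufficiently large fixed $R$,*
$$d(\mathcal R_n,\delta)\le n\quad\text{if }\delta\ge10.22\,n,\qquad d(\mathcal R_n,\delta)=e^{\Theta(\sqrt n)}\quad\text{if }e^{-\sqrt n}\le\delta\le9.74\,n.$$

## 6 Conclusion

On rotated Rastrigin functions of standard amplitude, with shifts in a ball of radius $R\sqrt n$ for a large constant $R$, the Gaussian relaxation studied in [MG21] is nearly optimal. In high dimension, no convex relaxation with $e^{o(\sqrt n)}$ parameters reduces its gap by five percent. With $e^{O(\sqrt n)}$ parameters, convexity, smoothness and an exponentially small gap become compatible. The cost comes from the unknown rotation, since $3n+1$ parameters suffice when the axes are known.

**Future Work.** We do not locate the transition between $9.75\,n$ and $10.22\,n$, and we do not decide whether finitely many parameters can give gap exactly zero. The upper bound uses a quadratic convex part and bounded shifts, and the cost of removing either assumption remains open. The lower bound averages different objectives, which preserves convexity but need not preserve quasar-convexity. Whether that weaker property can be had with polynomially many parameters on $\mathcal R_n$ is a natural next question.

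## References

[AK08] B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.* 74 (2008).

[Bar93] A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inf. Theory* 39 (1993).

[BKT20] M. Bun, R. Kothari and J. Thaler. The polynomial method strikes back: tight quantum query bounds via dual polynomials. *Theory of Computing* 16 (2020).

[Boh60] H. Bohman. Approximate Fourier analysis of distribution functions. *Ark. Mat.* 4 (1960).

[Car+23] C. Caramanis, D. Fotakis, A. Kalavasis, V. Kontonis and C. Tzamos. Optimizing solution-samplers for combinatorial problems: the landscape of policy-gradient methods. *NeurIPS* (2023). arXiv:2310.05309.

[Cha+16] S. O. Chan, J. R. Lee, P. Raghavendra and D. Steurer. Approximate constraint satisfaction requires large LP relaxations. *J. ACM* 63 (2016).

[CMW24] B. Chornomaz, S. Moran and T. Waknine. On reductions and representations of learning problems in Euclidean spaces. arXiv:2411.10784 (2024).

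[Las01] J. B. Lasserre. Global optimization with polynomials and the problem of moments. *SIAM J. Optim.* 11 (2001).

[MG21] N. Müller and T. Glasmachers. Non-local optimization: imposing structure on optimization problems by relaxation. *FOGA* (2021). arXiv:2011.06064.

[Raz03] A. A. Razborov. Quantum communication complexity of symmetric predicates. *Izv. Math.* 67 (2003).

[She11] A. A. Sherstov. The pattern matrix method. *SIAM J. Comput.* 40 (2011).

[WJ08] M. J. Wainwright and M. I. Jordan. Graphical models, exponential families, and variational inference. *Found. Trends Mach. Learn.* 1 (2008).

[Yi+26] Z. Yi, C. Pan, G. Shi and G. Qu. Global convergence of sampling-based nonconvex optimization through diffusion-style smoothing. arXiv:2605.16520 (2026).
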